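\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{tikz}
\usetikzlibrary{positioning,arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof of the Egressy--Wattenhofer\\ Hardness Theorems for Bailouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Egressy and Wattenhofer proved that, in financial networks with default costs, it is NP-hard to choose bailouts that maximize the rescuer's own market value or that minimize the welfare loss. We derive both theorems from one short counting argument, which computes the optimum exactly. For market value, every debt in the reduction is $2$ or $3$, whatever the default cost. Adding a path to the same network yields their hardness theorems for a fixed budget. It also strengthens one of them: with default costs, the largest number of banks that can be saved on a budget is NP-hard to approximate within $|N|^{1-\epsilon}$ for every fixed $\epsilon\in(0,1]$, where $|N|$ is the number of banks.
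\end{abstract}

\section{Introduction}

When a bank fails, only a fraction $\beta$ of its assets reaches its creditors. If $\beta<1$, a creditor can therefore profit from rescuing a debtor, or a debtor's debtor. Egressy and Wattenhofer \cite{EW21} asked whether the best set of rescues can be found efficiently. Their main result is that this is NP-hard even without a budget, both when the rescuer maximizes its own market value and when it minimizes the welfare loss \cite[Theorems 6 and 11]{EW21}.

We give a shorter proof by counting the money that does \emph{not} reach the rescuer. Such money is either destroyed in a default or kept by another bank. Figure \ref{fig:edge} shows how the two kinds of waste compete. If we place this gadget on every edge of a graph, the rescuer wants few vertices to fail, but it also wants one endpoint of each edge to fail. The best plan is to let a minimum vertex cover fail and to save everyone else.

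\begin{figure}[H]
\centering
\begin{tikzpicture}[>=Stealth, bank/.style={circle,draw,minimum size=0.7cm},
  cash/.style={rectangle,draw,fill=white,font=\footnotesize}]
  \node[bank] (u) at (0,0.9) {$u$};
  \node[bank] (v) at (0,-0.9) {$v$};
  \node[bank] (e) at (3,0) {$e$};
  \node[bank] (z) at (6,0) {$0$};
  \draw[->,semithick] (u) -- node[above] {$2$} (e);
  \draw[->,semithick] (v) -- node[below] {$2$} (e);
  \draw[->,semithick] (e) -- node[above] {$3$} (z);
  \node[cash, below right=-0.1cm of u] {$1$};
  \node[cash, below right=-0.1cm of v] {$1$};
  \node[cash, below right=-0.1cm of e] {$0$};
  \node[cash, below right=-0.1cm of z] {$3$};
\end{tikzpicture}
\caption{The network for a single edge $e=\{u,v\}$. Arrows are debts, boxes are cash, and bank $0$ is the rescuer. Let $\beta=1/2$. If only $e$ is rescued, the defaults of $u$ and $v$ destroy $1$ in total. If $u$ and $v$ are both rescued, then $e$ receives $4$ and keeps $1$. If $u$ and $e$ are rescued and $v$ fails, only $1/2$ is wasted.}
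\label{fig:edge}
\end{figure}

The original proofs make the \emph{rescued} banks form the cover. They first restrict attention to exact bailouts, and then modify a given solution by exchange steps until only vertex banks are bailed out. Their debts are tuned to $\beta$ and to the vertex degrees. For welfare loss they also need a ``black hole'' gadget of logarithmic length and an estimate of the money that escapes from it. We need none of these steps, because our lower bound applies directly to every way of distributing money.

The same two lemmas also give the other hardness theorems of \cite{EW21}; see Table \ref{tab:results}. The only outside result we use is the NP-hardness of \textsc{Vertex Cover}.

\begin{table}[H]
\centering
\begin{tabular}{l l l l l}
Objective & Budget & Parameters & Here & In \cite{EW21}\\
\hline\hline
own market value & unlimited or fixed & $\beta<1$ & Theorem \ref{thm:own} & Theorem 6\\
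banks saved & fixed & $\beta<1$ & Theorem \ref{thm:saved} & Theorem 7\\
banks saved & fixed & $\beta=1$ & Theorem \ref{thm:nocost} & Theorem 8\\
total market value & fixed & $\beta<1$ & Theorem \ref{thm:total} & Theorem 12\\
welfare loss & unlimited or fixed & $\beta<1$, $\lambda>0$ & Theorem \ref{thm:welfare} & Theorem 11\\
\hline
\end{tabular}
\caption{The problems shown to be NP-hard. The weight $\lambda$ appears in Definition \ref{def:welfare}; the original theorem assumes $\lambda\geq1$. Theorem \ref{thm:saved} gives a larger inapproximability factor than the original, under a weaker complexity assumption.}
\label{tab:results}
\end{table}

\section{Literature Review}

The clearing model goes back to Eisenberg and Noe \cite{EN01}, and Rogers and Veraart \cite{RV13} added default costs. The welfare objective of \cite{EW21} is adapted from Bernard, Capponi and Stiglitz \cite{BCS17}.

The closest work is \cite{EW21} itself, from which we take three ideas. The first is the layout of vertex banks, edge banks and a sink. The second is conservation of money, which they use for a tractable case (their Theorem 5). The third is that rescuing both ends of an edge can waste money, which drives their reduction from \textsc{Independent Set} for $\beta=1$ (their Theorem 8). Our contribution is to set this waste against default losses, so that no budget is needed and one count serves all the objectives. Hoefer, Huth and Wilhelmi \cite[Theorem 11]{HHW25} use related accounting. They prove it NP-hard, with default costs, to maximize total assets by donations that harm no bank, and their argument also rules out money being kept or destroyed along the way.

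Other bailout problems have hardness proofs from number problems. Li et al.\ \cite{LLPP14} use \textsc{Knapsack} for minimizing unpaid debts when defaulting banks pay nothing. Jackson and Pernoud \cite{JP20} use \textsc{Partition} for the cheapest way to guarantee that all banks are solvent, and Kanellopoulos, Kyropoulou and Zhou \cite{KKZ22} use it for maximizing total payments on a budget. These reductions concern different objectives and rely on large numbers. Ours, like those of \cite{EW21}, use polynomially bounded numbers and so give strong NP-hardness.

Hardness of approximation is known for interventions in cross-holding networks \cite{KM21} and for maximizing the number of solvent nodes with stimulus checks of prescribed sizes \cite{PK21}. Our approximation gap comes from attaching many nodes that can be reached only by solving a covering problem. This is a standard device, used for example by Kempe, Kleinberg and Tardos \cite{KKT03}.

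\section{Preliminaries}

We work in the model of \cite{EW21}. A \emph{financial network} $(N,L,x)$ has a set $N$ of banks. Bank $u$ holds cash $x_u\geq0$ and owes $l_{u,v}\geq0$ to each other bank $v$. Its total debt is $L_u=\sum_v l_{u,v}$. The default cost parameter $\beta\in[0,1]$ is a fixed constant.\footnote{We take $\beta$, and later $\lambda$, to be rational so that budgets and target values can be written down. If exact real arithmetic is allowed, the proofs apply unchanged to real parameters.}

An \emph{injection} gives an amount $y_u\geq0$ to each bank $u$, at a total cost of $B=\sum_u y_u$.

\begin{definition}[Clearing]
Let $p_{v,u}$ be the payment from $v$ to $u$. The \emph{assets} of $u$ are $a_u=x_u+y_u+\sum_v p_{v,u}$. If $a_u\geq L_u$, then $u$ is \emph{solvent} and pays its debts in full. Otherwise $u$ is \emph{insolvent}: it loses $(1-\beta)a_u$ and divides $\beta a_u$ among its creditors in proportion to their claims. We write $N^-$ for the set of insolvent banks.
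\end{definition}

All our networks are acyclic. The payments are therefore unique and can be computed in one pass from debtors to creditors.

\begin{definition}[Market Value]
The \emph{market value} of $u$ is $V_u=\max\{a_u-L_u,0\}$. If $u$ is the bank that pays for the injection, then $y_u=0$ and its market value is $V_u=\max\{a_u-L_u-B,0\}$.
\end{definition}

A bailout of $u$ is \emph{exact} if it results in $a_u=L_u$. One may allow arbitrary injections, or only exact bailouts of a chosen set of banks. Our theorems hold in both versions, since our bounds apply to all injections and the solutions we exhibit use only exact bailouts.

Throughout, $G$ is a simple graph with $n$ vertices and $m\geq1$ edges, and $\tau$ is the smallest size of a set of vertices that meets every edge. The \textsc{Vertex Cover} problem asks, given $G$ and an integer $k$, whether $\tau\leq k$. It is NP-hard \cite{Kar72}. We may assume that $G$ has no isolated vertices and that $0\leq k<n$.

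\section{Maximizing Market Value}
\label{sec:own}

We begin with the accounting. Consider a network in which a distinguished bank $0$ has no debts. Let $X=\sum_{u\neq0}x_u$ be the cash of the other banks, and let $P=a_0-x_0$ be the amount that bank $0$ receives. Define the \emph{default loss} $D$ and the \emph{surplus} $S$ by
\[
D=(1-\beta)\sum_{u\in N^-}a_u,
\qquad
S=\sum_{u\neq0}\max\{a_u-L_u,0\}.
\]

\begin{lemma}
\label{lem:money}
Every injection satisfies $X+B=P+D+S$.
\end{lemma}

\begin{proof}
The assets of a bank $u\neq0$ equal its outgoing payments plus its contributions to $D$ and $S$. Sum over all $u\neq0$. Payments between these banks cancel, leaving $X+B-y_0=\sum_u p_{u,0}+D+S$. Now add $y_0$ to both sides.
\end{proof}

So a rescuer that wants to maximize its net income $P-B$ must minimize $D+S$.

\begin{theorem}
\label{thm:own}
Fix $\beta\in[0,1)$. Given a financial network and one of its banks, it is NP-hard to find bailouts, paid for by that bank, that maximize its market value. This holds with an unlimited budget and with a given budget.
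\end{theorem}

The construction has an integer parameter $K\geq2$. We use $K=2$, as in Figure \ref{fig:edge}, everywhere except in Section \ref{sec:welfare}. From $G$ we build the following network.
\begin{itemize}
\item Each vertex is a bank with cash $1$ that owes $K$ to each incident edge.
\item Each edge is a bank with no cash that owes $K+1$ to bank $0$.
\item Bank $0$ has no debts. Its cash is $R=(K+1)m$, which is also the total owed to it.
\end{itemize}

\begin{lemma}
\label{lem:cover}
For every $\beta\in[0,1]$, this network has the following properties.
\begin{itemize}
\item[(a)] Given any injection, let $C$ be the set of insolvent vertex banks, and let $F$ be the set of edges with no endpoint in $C$. Then
\[
D\geq(1-\beta)|C|,\qquad S\geq(K-1)|F|,\qquad |C|+|F|\geq\tau .
\]
\item[(b)] Some set of exact bailouts leaves only a minimum vertex cover insolvent and gives $D=(1-\beta)\tau$ and $S=0$. We call it the \emph{cover bailout}.
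\end{itemize}
\end{lemma}

\begin{proof}
(a) A bank in $C$ defaults with assets at least $1$. A bank in $F$ receives $2K$ from its endpoints and owes $K+1$. Adding one endpoint of each edge of $F$ to $C$ gives a vertex cover.

(b) Take a minimum vertex cover and give its banks nothing. Each has assets $1<K$, so it defaults, loses $1-\beta$ and pays out $\beta\leq1$ in total. Bail out the other vertex banks exactly. Every edge bank has an endpoint in the cover, so it now receives at most $K+1$. Top it up to exactly $K+1$. There are no further defaults, and there is no surplus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:own}]
Take $K=2$ and let bank $0$ pay for the bailouts. Since $X=n$, Lemma \ref{lem:money} gives
\[
V_0=\max\{R+P-B,\,0\}=\max\{R+n-(D+S),\,0\}.
\]
By Lemma \ref{lem:cover}, every injection has $D+S\geq(1-\beta)|C|+|F|\geq(1-\beta)\tau$, and the cover bailout attains this bound. Hence
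\[
\max V_0=R+n-(1-\beta)\tau ,
\]
which determines $\tau$ because $\beta<1$.

The cover bailout has $P=R$, so by Lemma \ref{lem:money} it costs $R-n+(1-\beta)\tau\leq R$. Thus bank $0$ can pay for it in cash, and imposing the budget $R$ does not change the optimum.
\end{proof}

\section{Bailouts on a Budget}

Now an external central bank pays for the injection, subject to a budget $B\leq b$. A bank is \emph{saved} if it is insolvent without the injection and solvent with it, whether or not it is given money directly.

\begin{theorem}
\label{thm:saved}
Fix $\beta\in[0,1)$ and $\epsilon\in(0,1]$. Given a financial network and a budget, it is NP-hard to approximate the largest number of banks that can be saved within a factor of $|N|^{1-\epsilon}$.
\end{theorem}

Theorem 7 of \cite{EW21} rules out the factor $|N|^{1/(\log\log|N|)^c}$, for some $c>0$, under the exponential time hypothesis. That factor is $|N|^{o(1)}$ and the hypothesis implies $\mathrm{P}\neq\mathrm{NP}$, so their statement follows from ours.

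Take the network of Section \ref{sec:own} with $K=2$, and insert a path of $M\geq1$ banks in front of bank $0$.
\begin{itemize}
\item The edge banks owe their debts to a new bank $c_1$ instead of bank $0$.
\item For $i=1,\dots,M$, bank $c_i$ owes $R+n$ to $c_{i+1}$, where $c_{M+1}$ is bank $0$.
\item Bank $c_1$ has cash $n$, and $c_2,\dots,c_M$ have none.
\item The budget is $b=R-n+(1-\beta)k$. It is positive because $n\leq2m<R$.
\end{itemize}

An unaided path bank breaks even if it is paid in full, and is insolvent otherwise. Hence Lemma \ref{lem:cover} still holds: the proof of (a) involves only vertex and edge banks, and in (b) every path bank breaks even. Without an injection, each vertex bank has $1<2$ and each edge bank has at most $2<3$, so all banks except bank $0$ are insolvent.

\begin{lemma}
\label{lem:path}
Let $\beta\in[0,1]$. In this network the cover bailout costs $R-n+(1-\beta)\tau$. If an injection within the budget makes some path bank solvent, then
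\[
(1-\beta)|C|+|F|\leq(1-\beta)k .
\]
This inequality implies $\tau\leq k$ when $\beta<1$, and $F=\varnothing$ when $\beta=1$.
\end{lemma}

\begin{proof}
Here $X=2n$, so $B=P-2n+D+S$ by Lemma \ref{lem:money}. The cover bailout has $P=R+n$, which gives its cost. If some path bank is solvent, then so are all later ones, and $P\geq R+n$. Thus $D+S\leq b-(R-n)=(1-\beta)k$. The remaining claims follow from Lemma \ref{lem:cover}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saved}]
Let $h=n+m\geq3$ and $M=h^{\lceil2/\epsilon\rceil}$, so that the network has polynomial size. We apply Lemma \ref{lem:path}. If $\tau\leq k$, the cover bailout is affordable and saves at least $M$ banks. If $\tau>k$, no path bank can be saved, so at most $h$ banks can. Since $M\leq|N|=M+h+1\leq2M$, we have
\[
\frac{M}{|N|^{1-\epsilon}}\geq\frac{|N|^{\epsilon}}{2}\geq\frac{h^2}{2}>h .
\]
An approximation within $|N|^{1-\epsilon}$ therefore separates the two cases.
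\end{proof}

The exact problem remains hard without default costs, on the same network.

\begin{theorem}
\label{thm:nocost}
For $\beta=1$, it is NP-hard to maximize the number of banks saved with a given budget.
\end{theorem}

\begin{proof}
Take $M=n$ and consider an injection within the budget. If all path banks are insolvent, then $|N^-|\geq n\geq\tau$. Otherwise $F=\varnothing$ by Lemma \ref{lem:path}, so $|N^-|\geq|C|\geq\tau$. The cover bailout costs $R-n=b$ and has $|N^-|=\tau$. So the largest number of banks that can be saved is $|N|-1-\tau$.
\end{proof}

The cash of $c_1$ is there for the last objective of this section.

\begin{theorem}
\label{thm:total}
Fix $\beta\in[0,1)$. With a given budget, it is NP-hard to maximize the total market value $\sum_uV_u$. The same holds for $\sum_uV_u-B$.
\end{theorem}

\begin{proof}
Take $M=1$. By Lemma \ref{lem:money}, $\sum_uV_u=R+P+S=R+2n+B-D$. Set the target $2R+n$ for the first objective and $R+2n-(1-\beta)k$ for the second. If $\tau\leq k$, the cover bailout is affordable and has $B-D=R-n$ and $D\leq(1-\beta)k$, so it meets both targets.

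Conversely, meeting either target with $B\leq b$ forces $D\leq(1-\beta)k<(1-\beta)n$. Then $c_1$ is solvent, since its default alone would destroy at least $(1-\beta)n$. Lemma \ref{lem:path} gives $\tau\leq k$.
\end{proof}

\section{Minimizing Welfare Loss}
\label{sec:welfare}

In this section bank $0$ is the central bank and pays for the bailouts. Debts to bank $0$ are \emph{senior}: an insolvent bank $u$ applies $\beta a_u$ to them first, and divides any remainder proportionally among its other creditors.

\begin{definition}[Welfare Loss]
\label{def:welfare}
For a weight $\lambda>0$, the \emph{welfare loss} of an injection is
\[
WL=D+\lambda\Bigl(\sum_{u\in N^-}(l_{u,0}-p_{u,0})+B\Bigr).
\]
\end{definition}

\begin{theorem}
\label{thm:welfare}
Fix $\beta\in[0,1)$ and $\lambda>0$. Given a financial network in which debts to the central bank are senior, it is NP-hard to find bailouts that minimize the welfare loss. This holds with an unlimited budget and with a given budget.
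\end{theorem}

\begin{proof}
Use the network of Section \ref{sec:own} with $K=2+\lceil1/\lambda\rceil$, so that $\lambda(K-1)\geq1+\lambda$. For $\lambda\geq1$ this is simply $K=3$. Seniority changes no payment, because the debtors of bank $0$ have no other creditors. The unpaid debts to bank $0$ total $R-P$, so Lemma \ref{lem:money} gives
\[
WL=D+\lambda(R-P+B)=\lambda(R-n)+(1+\lambda)D+\lambda S .
\]
By Lemma \ref{lem:cover}, every injection has
\[
(1+\lambda)D+\lambda S\geq(1+\lambda)\bigl((1-\beta)|C|+|F|\bigr)\geq(1+\lambda)(1-\beta)\tau ,
\]
and the cover bailout attains this bound. Hence
\[
\min WL=\lambda(R-n)+(1+\lambda)(1-\beta)\tau ,
\]
which determines $\tau$. As before, the cover bailout costs $R-n+(1-\beta)\tau\leq R$, so the budget $R$ does not change the optimum.
\end{proof}

\section{Conclusion}

All five hardness theorems of \cite{EW21} follow from one trade-off: with default costs, a failed vertex destroys money, while an edge with two rescued endpoints keeps money. For own market value and for welfare loss, this makes the optimum an affine function of the vertex cover number. A budget caps the total waste, and the added path turns that cap into hardness for the remaining objectives.

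Our approximation gap requires $\beta<1$. For $\beta=1$ we prove only that the exact problem is NP-hard, and we do not determine how well the number of saved banks can be approximated in that case.

\begin{thebibliography}{LLPP14}

\bibitem[Kar72]{Kar72}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem[EN01]{EN01}
L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems. \emph{Management Science}, 47(2):236--249, 2001.

\bibitem[KKT03]{KKT03}
D.~Kempe, J.~Kleinberg and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{Proceedings of KDD}, pages 137--146, 2003.

\bibitem[RV13]{RV13}
L.~C.~G. Rogers and L.~A.~M. Veraart. Failure and rescue in an interbank network. \emph{Management Science}, 59(4):882--898, 2013.

\bibitem[LLPP14]{LLPP14}
Z.~Li, X.~Lin, B.~Peleato-Inarrea and I.~Pollak. Optimal monitoring and mitigation of systemic risk in financial networks. arXiv:1410.2570, 2014.

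\bibitem[BCS17]{BCS17}
B.~Bernard, A.~Capponi and J.~E. Stiglitz. Bail-ins and bail-outs: Incentives, connectivity, and systemic stability. NBER Working Paper 23747, 2017.

\bibitem[JP20]{JP20}
M.~O. Jackson and A.~Pernoud. Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. arXiv:2012.12861, 2020.

\bibitem[EW21]{EW21}
B.~Egressy and R.~Wattenhofer. Bailouts in financial networks. arXiv:2106.12315, 2021.

\bibitem[KM21]{KM21}
A.~Klages-Mundt and A.~Minca. Optimal intervention in economic networks using influence maximization methods. arXiv:2102.01800, 2021.

\bibitem[PK21]{PK21}
M.~Papachristou and J.~Kleinberg. Allocating stimulus checks in times of crisis. arXiv:2106.07560, 2021.

\bibitem[KKZ22]{KKZ22}
P.~Kanellopoulos, M.~Kyropoulou and H.~Zhou. Forgiving debt in financial network games. In \emph{Proceedings of IJCAI}, pages 335--341, 2022. Full version: arXiv:2202.10986.

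\bibitem[HHW25]{HHW25}
M.~Hoefer, L.~Huth and L.~Wilhelmi. Fractional claims trades and donations in financial networks. arXiv:2502.06515, 2025.

\end{thebibliography}

\end{document}
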